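# A Short Proof of Pang's Theorem on Portfolio Optimization with Log Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang solved an infinite horizon investment and consumption problem with log utility, in which the stock is a geometric Brownian motion and the interest rate is a correlated diffusion with constant positive volatility. The drift $f$ of the rate has a bounded derivative, the discount rate $\beta$ exceeds $\max(0,2\sup f')$, and the cap on the consumption-to-wealth ratio is at least $\beta$. We give a short, self-contained proof of his existence and verification theorems in full. One identity, Dynkin's formula on a bounded interval, gives the classical solution of the reduced dynamic programming equation, its bounds, its probabilistic representation and its uniqueness among functions of quadratic growth. Optimality then follows from Fubini's theorem and $\log z\le z-1$.

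**Keywords:** Portfolio optimization, log utility, stochastic interest rate, Dynkin's formula.

## 1 Introduction

In Merton's problem [M], an investor divides wealth between a bank account and a stock, and consumes so as to maximize expected discounted utility. Pang [P] studied the log utility case in which the bank rate is a diffusion correlated with the stock. Under the assumptions recalled in Section 2, his main result [P, Theorems 4.1 and 4.2] has two parts. First, a certain linear ODE has a classical solution $W$ lying between a constant and a quadratic function. Second, for any such solution the value function is $\beta^{-1}\log x+W(r)$, and the myopic policy is optimal.

The proof in [P] estimates all even moments of the interest rate and obtains $W$ from a sub- and supersolution theorem for unbounded domains in Pao's book [Pa]. It then proves a polynomial bound for $W'$ and checks transversality conditions, both for an arbitrary control and for the optimal one. Recent work follows a similar pattern. Gutekunst, Herdegen and Hobson [GHH] develop a general theory of sub- and supersolutions on open intervals and apply it to power utility. Ayala and Vallejo Jiménez [AV, Theorem 2.1] give a verification theorem for log utility with a stochastic factor. It takes a classical solution, an integrability condition on its derivative, and transversality as hypotheses.

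Each half of Pang's result also has a classical counterpart. The optimality of myopic policies for log utility is known in general markets; see Goll and Kallsen [GK1, GK2], Karatzas and Kardaras [KK] and, for infinite horizon consumption, Monoyios [Mo]. Our use of a positive local martingale together with $\log z\le z-1$ is the numéraire argument of that literature. It is also known that a discounted running reward of a one-dimensional diffusion solves the associated ODE. Lamberton and Zervos [LZ] treat this through the fundamental solutions of the diffusion. For driftless diffusions and large discount rates, Backhoff, Ley and Unterberger [BLU] give a direct proof, using moment estimates, continuity in the starting point and a martingale argument. A proof along either line needs separate work on integrability, regularity and growth.

The simplification offered here is to get all of these from one formula. Let $v_n$ be the solution on the whole line of the suitably shifted ODE that vanishes at $\pm n$. By Dynkin's formula, $v_n$ is the expected reward collected before the rate leaves $(-n,n)$, so it converges pointwise to the total reward. All the $v_n$ lie in one two-dimensional affine space, so the limit is again a solution. The same formula bounds the limit and proves uniqueness. Finiteness of the limit is exactly the integrability needed to evaluate every control directly.

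Thus we need no separate moment lemma, derivative estimate, sub- and supersolution existence theorem, Green function, Markov property or transversality argument. We use only basic Itô calculus, integration theory and the initial value problem for linear ODEs. Dynkin's formula, exhaustion by bounded intervals and power Lyapunov functions are standard devices (see [Kh, O]), and no novelty is claimed for them. The contribution is their arrangement into a short proof of the whole theorem.

Section 2 states the problem. Sections 3 and 4 contain the proof. Section 5 recovers the formula for the Vasicek model, and Section 6 notes two extensions.

## 2 Problem Formulation

Let $(w_1,w_2)$ be a standard two-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$. Put $\tilde w=\rho w_1+\sqrt{1-\rho^2}\,w_2$, where $|\rho|\le1$. The stock has constant drift $b$ and volatility $\sigma_1>0$. The interest rate $r_t$ and the wealth $x_t$ satisfy

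$$dr_t=f(r_t)\,dt+\sigma_2\,d\tilde w_t,\qquad r_0=r, \tag{2.1}$$

$$dx_t=x_t\big[r_t+(b-r_t)u_t-c_t\big]dt+\sigma_1u_tx_t\,dw_{1,t},\qquad x_0=x>0. \tag{2.2}$$

Here $\sigma_2>0$ is a constant, $u_t$ is the fraction of wealth held in the stock, and $c_tx_t$ is the consumption rate. Throughout the paper we assume

$$f\in C^1(\mathbf R),\qquad c_2\le f'\le c_1,\qquad \beta>\max(0,2c_1), \tag{2.3}$$

where $c_1,c_2$ are real constants and $\beta$ is the discount rate. Pang also assumes that $f\in C^2$ with $f''$ of polynomial growth, which we do not need. Since $f$ is Lipschitz, (2.1) has a unique continuous solution on $[0,\infty)$.

Fix a finite consumption cap $\Lambda\ge\beta$. This is the requirement in [P] that the cap leave the optimal consumption feasible. The admissible set $\Pi$ consists of the progressively measurable pairs $(u,c)$ such that

$$0\le c_t\le\Lambda,\qquad E\int_0^Tu_t^2\,dt<\infty\ \text{ for all }T,\qquad \lim_{T\to\infty}e^{-\beta T}E\int_0^Tu_t^2\,dt=0. \tag{2.4}$$

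With $\log0=-\infty$, the objective and the value function are

$$J(x,r,u,c)=E\int_0^\infty e^{-\beta t}\log(c_tx_t)\,dt,\qquad V(x,r)=\sup_{(u,c)\in\Pi}J(x,r,u,c).$$

We will see that $J$ is always well defined in $[-\infty,\infty)$.

The dynamic programming equation is

$$\begin{aligned}\beta V={}&\max_u\Big[(b-r)uxV_x+\tfrac12\sigma_1^2u^2x^2V_{xx}+\rho\sigma_1\sigma_2uxV_{xr}\Big]+rxV_x\\&+f(r)V_r+\tfrac12\sigma_2^2V_{rr}+\max_{c\ge0}\big[\log(cx)-cxV_x\big].\end{aligned} \tag{2.5}$$

For a function of the form $\beta^{-1}\log x+W(r)$, the maxima are attained at $u=(b-r)/\sigma_1^2$ and $c=\beta$. Equation (2.5) is then equivalent to

$$AW=Q, \tag{2.6}$$

where

$$AW=\beta W-fW'-\tfrac12\sigma_2^2W'',\qquad Q(r)=\frac1\beta\Big[r+\frac{(b-r)^2}{2\sigma_1^2}\Big]+\log\beta-1. \tag{2.7}$$

Completing the square gives $Q=\beta K_1+q$, with

$$K_1=\frac1{\beta^2}\Big[b-\frac{\sigma_1^2}2+\beta\log\beta-\beta\Big],\qquad q(r)=\frac{(r-b+\sigma_1^2)^2}{2\beta\sigma_1^2}\ge0. \tag{2.8}$$

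## 3 Properties of the Interest Rate Process

For $n=1,2,\dots$ let $\tau_n=\inf\{t:|r_t|\ge n\}$. Since the paths are continuous, $\tau_n\uparrow\infty$.

**Lemma 3.1 (Dynkin's formula)** *If $\varphi\in C^2(\mathbf R)$ and $|r|\le n$, then*

$$\varphi(r)=E\int_0^{\tau_n}e^{-\beta t}A\varphi(r_t)\,dt+E\big[e^{-\beta\tau_n}\varphi(r_{\tau_n});\ \tau_n<\infty\big]. \tag{3.1}$$

**Proof.** Apply Itô's formula to $e^{-\beta t}\varphi(r_t)$ on $[0,T\wedge\tau_n]$. The functions $\varphi$, $\varphi'$ and $A\varphi$ are bounded on $[-n,n]$. Hence the stochastic integral has mean zero, and we may let $T\to\infty$ by dominated convergence. **Q.E.D.**

**Lemma 3.2** *If $p\ge2$ and $pc_1<\beta$, there are $k,\delta>0$ such that $\varphi_p(r)=|r|^p+k$ satisfies $A\varphi_p(r)\ge\delta(1+|r|^p)$ for all $r$.*

**Proof.** The mean value theorem gives $rf(r)\le c_1r^2+|f(0)||r|$. Therefore

$$A\varphi_p(r)\ge(\beta-pc_1)|r|^p-p|f(0)||r|^{p-1}-\tfrac12\sigma_2^2p(p-1)|r|^{p-2}+\beta k.$$

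Take $\delta=(\beta-pc_1)/2$ and $k$ large. **Q.E.D.**

## 4 Obtaining the Value Function

A function $\bar W\in C^2(\mathbf R)$ is a *supersolution* if $A\bar W\ge Q$. By Lemma 3.2 and (2.8), $K_1+a_1\varphi_2$ is a supersolution when $a_1$ is large. So there is a supersolution of the form used in [P],

$$\bar W(r)=a_1r^2+a_2,\qquad a_1>0,\quad a_2>K_1. \tag{4.1}$$

**Theorem 4.1** *Assume (2.3). The function*

$$W(r)=E\int_0^\infty e^{-\beta t}Q(r_t)\,dt \tag{4.2}$$

*is a classical solution of (2.6), and for every supersolution of the form (4.1),*

$$K_1\le W\le\bar W. \tag{4.3}$$

*It is the only classical solution that is $O(1+r^2)$, and in particular the only one satisfying (4.3).*

**Proof.** Equation $Av=q$ is a linear ODE with continuous coefficients and a nonzero constant leading coefficient. Each choice of $v(0),v'(0)$ therefore determines exactly one solution in $C^2(\mathbf R)$. Likewise, $H=\{h\in C^2(\mathbf R):Ah=0\}$ is two-dimensional. If $h\in H$ vanishes at $\pm n$, then it vanishes on $[-n,n]$ by (3.1), and hence everywhere. Thus, for each $n$,

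$$h\mapsto(h(-n),h(n))\quad\text{is a linear isomorphism from }H\text{ onto }\mathbf R^2. \tag{4.4}$$

*Bounds.* By (4.4), we can add an element of $H$ to a particular solution and obtain $v_n\in C^2(\mathbf R)$ with $Av_n=q$ on $\mathbf R$ and $v_n(\pm n)=0$. Apply (3.1) to $v_n$, and then to the positive function $\bar W-K_1$, which satisfies $A(\bar W-K_1)\ge q$. For $|r|\le n$ this gives

$$0\le v_n(r)=E\int_0^{\tau_n}e^{-\beta t}q(r_t)\,dt\le\bar W(r)-K_1.$$

By monotone convergence, $v_n(r)\to W(r)-K_1$ for every $r$, and (4.3) follows.

*The equation.* The functions $v_n-v_1$ belong to $H$, and their values at $\pm1$ have finite limits. By (4.4), these two values are the coordinates of $v_n-v_1$ in a fixed basis of $H$. So the pointwise limit $W-K_1-v_1$ also belongs to $H$. Hence $W\in C^2(\mathbf R)$ and $AW=\beta K_1+q=Q$.

*Uniqueness.* The difference $h$ of two solutions of quadratic growth lies in $H$ and satisfies $|h(r)|\le C(1+r^2)$. By (2.3) we can choose $p>2$ with $pc_1<\beta$. For $n\ge|r|$, formula (3.1) applied to $\varphi_p$ gives $n^pEe^{-\beta\tau_n}\le\varphi_p(r)$. Applied to $h$, it then gives

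$$|h(r)|\le C(1+n^2)\,Ee^{-\beta\tau_n}\le C(1+n^2)\,n^{-p}\varphi_p(r).$$

Letting $n\to\infty$ shows that $h=0$. **Q.E.D.**

**Theorem 4.2 (Verification Theorem)** *Assume (2.3) and $\Lambda\ge\beta$. Let $W$ be any classical solution of (2.6) satisfying (4.3), and put $\tilde V(x,r)=\beta^{-1}\log x+W(r)$.*

*(a) For every $(u,c)\in\Pi$, the objective is well defined and $J(x,r,u,c)\le\tilde V(x,r)$.*

*(b) The control*

$$u_t^*=\frac{b-r_t}{\sigma_1^2},\qquad c_t^*=\beta \tag{4.5}$$

*belongs to $\Pi$, and $J(x,r,u^*,c^*)=\tilde V(x,r)$.*

*Consequently $V=\tilde V$, and $V$ is a classical solution of (2.5).*

**Proof.** Write $\langle X_t\rangle=E\int_0^\infty e^{-\beta t}X_t\,dt$. This is integration against the finite measure $e^{-\beta t}dt\,dP$, and "integrable" below refers to that measure. If $X$ is nonnegative or integrable, Fubini's theorem gives

$$\Big\langle\int_0^tX_s\,ds\Big\rangle=\frac1\beta\langle X_t\rangle. \tag{4.6}$$

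By Theorem 4.1, $\langle Q(r_t)\rangle=W(r)<\infty$. Since $Q$ is a quadratic with positive leading coefficient, $r_t^2$ is integrable. So is $\theta_t^2$, where $\theta_t=(b-r_t)/\sigma_1$. It follows that $M_t=\int_0^t\theta_s\,dw_{1,s}$ is a martingale. By the Itô isometry and (4.6), $\langle M_t^2\rangle=\langle\theta_t^2\rangle/\beta<\infty$. Hence $M$ is integrable and $\langle M_t\rangle=0$.

Given $(u,c)\in\Pi$, set

$$\eta_t=\sigma_1u_t-\theta_t,\qquad Z_t=\exp\Big(\int_0^t\eta_s\,dw_{1,s}-\frac12\int_0^t\eta_s^2\,ds\Big).$$

Then $Z$ is a positive local martingale, so $EZ_t\le1$ by Fatou's lemma. Solving the linear equation (2.2) and completing the square, we obtain

$$\log(c_tx_t)=\log x+\int_0^t\Big(r_s+\frac{\theta_s^2}2-c_s\Big)ds+M_t+\log c_t+\log Z_t.$$

The first three terms on the right are integrable. The last two are bounded above by the integrable quantities $\Lambda$ and $Z_t$. So $J$ is well defined in $[-\infty,\infty)$, and we may integrate term by term. By (2.7) we have $(r_t+\theta_t^2/2)/\beta=Q(r_t)-\log\beta+1$, so (4.6) yields

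$$J(x,r,u,c)=\tilde V(x,r)+\Big\langle\log\frac{c_t}\beta-\frac{c_t}\beta+1\Big\rangle+\langle\log Z_t\rangle. \tag{4.7}$$

Since $\log z\le z-1$ and $EZ_t\le1$, the last two terms are nonpositive. This proves (a).

For the control (4.5) we have $c\equiv\beta$ and $Z\equiv1$, so both terms vanish. Finally,

$$e^{-\beta T}E\int_0^T(u_t^*)^2\,dt=\sigma_1^{-2}\big\langle\mathbf 1_{\{t\le T\}}\,e^{-\beta(T-t)}\theta_t^2\big\rangle$$

is finite and tends to $0$ by dominated convergence. Thus $(u^*,c^*)\in\Pi$, which proves (b). **Q.E.D.**

**Remark 4.1** The law of the process $r_t$ does not depend on $\rho$. Formula (4.2) therefore explains Pang's observation that the correlation does not affect the value.

## 5 The Vasicek Model: Explicit Formula

Let $f(r)=-\kappa(r-\bar r)$ with $\kappa>0$, so that (2.3) holds for every $\beta>0$. Put $y=r-\bar r$ and $m=\bar r-b+\sigma_1^2$. Then $q=(y+m)^2/(2\beta\sigma_1^2)$, and

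$$A1=\beta,\qquad Ay=(\beta+\kappa)y,\qquad A(y^2)=(\beta+2\kappa)y^2-\sigma_2^2.$$

These identities give a quadratic solution of (2.6), which must be $W$ by Theorem 4.1. For $\Lambda\ge\beta$, Theorem 4.2 now gives

$$V(x,r)=\frac{\log x}\beta+K_1+\frac1{2\beta\sigma_1^2}\left[\frac{y^2+\sigma_2^2/\beta}{\beta+2\kappa}+\frac{2my}{\beta+\kappa}+\frac{m^2}\beta\right]. \tag{5.1}$$

This is the formula of [P, Section 5], written in powers of $r-\bar r$.

## 6 Extensions and Future Work

We keep the assumptions (2.3) and $\Lambda\ge\beta$.

The proof of Theorem 4.2(a) does not use the two expectation conditions in (2.4). The policy (4.5) is therefore optimal among all progressively measurable controls with $0\le c_t\le\Lambda$ and $\int_0^Tu_t^2\,dt<\infty$ almost surely for every $T$.

The proof also covers several stocks, a case raised in [P, Section 6]. Suppose they have a constant drift vector $b$ and a constant volatility matrix $\sigma$ with $\sigma\sigma^\top$ invertible. Put

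$$u^*(r)=(\sigma\sigma^\top)^{-1}(b-r\mathbf 1),\qquad\theta(r)=\sigma^\top u^*(r),\qquad Q(r)=\frac1\beta\Big[r+\frac{|\theta(r)|^2}2\Big]+\log\beta-1.$$

Again $Q$ is a quadratic with positive leading coefficient. With $K_1=\beta^{-1}\min Q$ and $\eta_t=\sigma^\top u_t-\theta(r_t)$, Section 4 applies with squares read as squared norms. The policy $(u^*(r_t),\beta)$ is then optimal.

The existence argument does rely on a one-dimensional, nondegenerate rate process, since this is what gives (4.4). Multidimensional factors are not treated here. Neither is the CIR model, in which the boundary at zero needs a separate analysis.
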